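\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fixed-Gain Prescribed Performance Feedback Can Generate Doubly Exponential Inputs in Networks of High Order Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prescribed performance feedback keeps neighborhood errors inside a funnel with a bounded control signal. This paper determines how large that signal can be when the feedback is non-adaptive and its gains do not depend on the graph. The agents are integrator chains of order $M$ that start in consensus and are subject to bounded disturbances, and the funnel is symmetric and of constant width. Let $\tau$ be the maximum row sum of the inverse pinned Laplacian. Feedback of the metric error built from the logarithmic transformation has peak input at most $\exp(O(\tau))$, up to a polynomial factor in the degrees. For $M\geq3$ this order is attained on weakly pinned, well mixed graphs. For any fixed gains and any fixed positive disturbance bound, the worst-case peak is $\exp(\Theta(N))$ on the complete graph with $N$ followers, one of them pinned. It is doubly exponential in $N$ on a suitable family of strongly connected digraphs of bounded in-degree. On that family the peak stays at least exponential for every odd convex barrier, even if the error is filtered before it is transformed.
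\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{locks}, schools and swarms hold together with local rules that do not change as the group grows. Distributed cooperative control seeks the same property for vehicles and robots, which follow a leader while exchanging information only with their neighbors \cite{fax,zhang}. For agents of high order the property is delicate. Tegling, Bamieh and Sandberg \cite{tegling} showed that linear consensus protocols of order three or more with fixed gains become unstable in large classes of growing networks.

Prescribed performance control \cite{br08} and funnel control \cite{survey} appear to avoid this difficulty, because the feedback stiffens as an error approaches its bound. Hashim \cite{hashim}, following \cite{br08,hel}, applies a logarithmic transformation to the neighborhood error and combines the derivatives of the result into a metric error. The control signal is a multiple of the metric error plus compensation terms, and the gain must satisfy a condition that involves the whole graph. Bechlioulis and Rovithakis \cite{br17} filter the error before transforming it and need no such condition. Later work treats heterogeneous agents \cite{kats}, event-based communication \cite{gkes} and high order formations \cite{schaa}.

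These results establish that signals are bounded, and explicit upper bounds on the input are available for single systems \cite{blr}. We are not aware of a lower bound on the input of these feedback laws in terms of the size of the network. Such a bound decides whether the natural improvement of \cite{hashim} is available, namely to keep the metric error feedback and discard both the compensation terms and the graph-dependent gain.

This paper answers that question for integrator chains of order $M$ with bounded disturbances, zero initial errors and a symmetric funnel of constant width. Let $\tau$ be the maximum row sum of $(L+B)^{-1}$. Every positive gain keeps the errors in the funnel, with an input of at most $\exp(O(\tau))$ times a polynomial in the degrees (Theorem~\ref{thm:upper}). For $M\geq3$ the exponent $\tau$ cannot be improved (Theorem~\ref{thm:main}). It is attained on all graphs that are weakly pinned and well mixed in the sense of Assumption~\ref{as:graph}, once the disturbance bound exceeds a constant multiple of the mixing time. The same theorem gives a lower bound of order at least $\tau$ for every odd convex barrier and every position of the barrier among the derivatives, including the filter-first structure of \cite{br17}. For $M=2$ and a sufficiently large fixed disturbance bound, the sharp exponent on such graphs is $\sqrt{\tau}$ (Theorem~\ref{thm:two}). All statements concern the fixed-gain feedback. They do not cover the full adaptive controller of \cite{hashim}.

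The mechanism begins with the slow instability of \cite{tegling}, which is the closest earlier result. We show that the barrier does not arrest it. The network swings from one side of the funnel to the other with geometrically increasing speed, until its agents meet the boundary at a speed of order $\tau$. The growth estimate uses an inequality of Kiguradze type from the oscillation theory of higher order equations \cite{kig}.

Section~\ref{sec:pre} collects notation and graph quantities. Section~\ref{sec:prob} states the problem, and Section~\ref{sec:ppf} describes the feedback laws. The bounds are proved in Section~\ref{sec:bounds} and evaluated on two networks in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes.

\section{Mathematical Preliminaries and Graph Theory}\label{sec:pre}

\subsection{Notation and Inequalities}

The maximum norm of a vector and the induced norm of a matrix are written $|\cdot|$. For a signal, $\|f\|$ is the essential supremum of $|f(t)|$. The vector of ones is $\one$, scalar functions act on vectors componentwise, and $\partial=d/dt$. The filter $(\partial+1)^{-m}$ always has zero initial state, so $\partial^j(\partial+1)^{-m}$ has $\mathcal{L}_\infty$ gain at most $2^j$ for $0\leq j\leq m$.

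We use the Landau--Kolmogorov inequality \cite{kz}. On an interval of length at least $\ell$, if $f^{(m-1)}$ is Lipschitz, then
\begin{equation}\label{eq:LK}
\|f^{(j)}\|\leq C_m\big(\ell^{-j}\|f\|+\ell^{m-j}\|f^{(m)}\|\big),\qquad 0\leq j\leq m .
\end{equation}
On a half-line, optimizing over $\ell$ gives $\|\dot f\|^m\leq C'_m\|f\|^{m-1}\|f^{(m)}\|$.

\subsection{Graph Quantities}

There are $N$ followers. The weight $a_{ij}$ is positive if follower $i$ listens to follower $j$ and is zero otherwise. The digraph is strongly connected and has Laplacian $L$. The diagonal matrix $B\geq0$, $B\neq0$, holds the weights with which followers listen to the leader. The matrix $H=L+B$ is a nonsingular M-matrix, so $H^{-1}$ has nonnegative entries \cite{bp}. Its sign pattern gives the maximum principle
\begin{equation}\label{eq:MP}
v\leq0,\quad v_i=0\quad\Longrightarrow\quad (Hv)_i\geq0 .
\end{equation}
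Define
\[
w=H^{-1}\one>0,\qquad \tau=\max_i w_i=|H^{-1}| .
\]
Thus $\tau$ is the largest expected time that a random walk along the listening edges takes to reach the leader.

Let $\pi$ be the probability vector with $\pi^\top L=0$. The \emph{mixing time} $\gamma$ is the least constant such that, for every $f\in\mathbb{R}^N$, the equation $Lh=f-(\pi^\top f)\one$ has a solution with $|h|\leq\gamma|f|$. It does not depend on $B$.

\section{Problem Formulation}\label{sec:prob}

The followers have order $M\geq2$ and obey
\begin{equation}\label{eq:plant}
y_i^{(M)}=u_i+\omega_i(t),\qquad \|\omega\|\leq W,
\end{equation}
where $\omega$ is measurable. The leader rests at the origin, and all initial states are zero. The neighborhood errors are $e=Hy$. Throughout, $k=M-1$.

This is the simplest member of the class in \cite{hashim}. It has one channel, unit input gain and no state-dependent uncertainty. Lower bounds for \eqref{eq:plant} therefore apply to every class of agents that contains it.

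\begin{defn}
For a given graph and feedback law, the \emph{peak input} $U(W)$ is the supremum of $\|u\|$ over all disturbances with $\|\omega\|\leq W$.
\end{defn}

The problem is to determine the growth of $U(W)$ when the feedback law is fixed and the graph varies.

\section{Prescribed Performance}\label{sec:ppf}

Let $\F:\mathbb{R}\to(-1,1)$ be a smooth odd bijection with $\F'>0$ that is concave on $[0,\infty)$. Its inverse $\Upsilon$ is the \emph{barrier}, which is odd and is convex on $[0,1)$. Put $d(x)=1-\F(x)$. For constants $c,\lambda,\rho>0$ and an integer $0\leq n\leq k$, consider
\begin{equation}\label{eq:law}
\eps_i=\Upsilon\!\left(\frac{(\partial+\lambda)^{k-n}e_i}{\rho}\right),\qquad
u_i=-c\,(\partial+\lambda)^n\eps_i .
\end{equation}
This is a static feedback of $e_i,\ldots,e_i^{(k)}$. We call $(M,n,\F,c,\lambda,\rho)$ the \emph{design}.

For $n=k$ and $\F=\tanh$, the law is the term $-c\mathbf{E}_i$ of \cite{hashim} with a symmetric funnel. For $n=0$ it has the filter-first structure of \cite{br17}. In that case the Jacobian factor that often multiplies the logarithm can be absorbed into $\Upsilon$.

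\begin{rem}
The lower bounds below also hold for the usual performance function $\rho(t)=(\rho_0-\rho_\infty)\exp(-\ell t)+\rho_\infty$. Consensus is an equilibrium, so the disturbance can be postponed until $\rho(t)-\rho_\infty$ and its derivatives are arbitrarily small. By continuous dependence on compact time intervals, the peak input is at least its value for $\rho=\rho_\infty$.
\end{rem}

Measure time in units of $1/\lambda$, outputs in units of $\rho\lambda^{n-k}$, inputs and disturbances in units of $\rho\lambda^{n+1}$, and $\eps$ in units of $\beta=\rho\lambda/c$. This reduces \eqref{eq:law} to $c=\lambda=\rho=1$ and replaces $\F(x)$ by $\F(\beta x)$. We use these units from now on. The \emph{logarithmic transformation} is then $\F(x)=\tanh(\beta x)$.

Introduce
\[
X=(\partial+1)^{k-n}y,\qquad z=(\partial+1)^{-n}\omega,\qquad
\Bc=\sum_{j=1}^{k}\binom{k}{j-1}\partial^j(\partial+1)^{-k}.
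\]
The filter $\Bc$ equals $\partial-\partial^M(\partial+1)^{-k}$ and has a finite $\mathcal{L}_\infty$ gain $b$ that depends only on $M$. By \eqref{eq:plant} and \eqref{eq:law}, $\partial^M(\partial+1)^{-k}X=z-\eps$. The closed loop is therefore
\begin{equation}\label{eq:nf}
\dot X=z-\eps+\Bc X,\qquad HX=\F(\eps).
\end{equation}
In particular, $|X_i|<w_i$ as long as the solution exists, and $\|z\|\leq W$.

\section{Bounds on the Control Signal}\label{sec:bounds}

We first show that no gain condition is needed for boundedness.

\begin{thm}\label{thm:upper}
For every design and graph, the solution of \eqref{eq:plant}, \eqref{eq:law} from the zero state exists for all time, and its state and input are bounded. Moreover,
\begin{equation}\label{eq:Ebound}
\|\eps\|\leq(b+1)\tau+4W\quad(n\geq1),\qquad
\|u\|=\|\eps\|\leq(b+1+|H|W)\tau\quad(n=0).
\end{equation}
For the logarithmic transformation there is a constant $C$, depending only on $M$, such that
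\begin{equation}\label{eq:Ubound}
\|u\|\leq\Big[C(\beta+\beta^{-1})(1+|H|)(1+W+\|\eps\|)\exp(\beta\|\eps\|)\Big]^C .
\end{equation}
\end{thm}

\begin{proof}
Since $\Bc$ commutes with $H$, \eqref{eq:nf} gives
\begin{equation}\label{eq:epsdot}
\F'(\eps_i)\,\dot\eps_i=-\big(H(\eps-z)\big)_i+\Bc\F(\eps_i),\qquad |\Bc\F(\eps_i)|\leq b .
\end{equation}
Let $n\geq1$, so that $z$ is $2W$-Lipschitz. Suppose that there is a first time at which $\eps_i-z_i=(b+1)w_i+3W$ for some $i$. By \eqref{eq:MP} and $H\one\geq0$, we have $(H(\eps-z))_i\geq b+1$ at that time, so $\F'(\eps_i)\dot\eps_i\leq-1$. Also $\eps_i>2W$, and concavity gives $\eps_i\F'(\eps_i)<1$. Hence $\dot\eps_i<-2W$, and $\eps_i-z_i$ is strictly decreasing there, a contradiction. The lower bound on $\eps_i$ is symmetric. For $n=0$, apply the same argument to the level $\eps_i=(b+1+|H|W)w_i$, using $|Hz|\leq|H|W$.

For $n\geq1$, divide \eqref{eq:epsdot} by $\F'(\eps_i)$ and differentiate $n-1$ times. The filter $\Bc$ commutes with $\partial$, and $\|z^{(j)}\|\leq2^jW$ for $j\leq n$. This bounds $\dot\eps,\ldots,\eps^{(n)}$ in turn. For every $n$, it follows that $u$ and $X,\ldots,X^{(n)}$ are bounded, and hence so is the state. The solution stays in a compact subset of the domain of the feedback and is global.

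For $\F(x)=\tanh(\beta x)$, the $j$th derivatives of $\F$ and $1/\F'$ are bounded by $C\beta^j$ and $C\beta^{j-1}\exp(2\beta|x|)$. The same induction then gives \eqref{eq:Ubound}.
\end{proof}

The lower bounds concern graphs in which every follower is far from the leader and the followers mix much faster than they reach it.

\begin{assum}\label{as:graph}
For a fixed $\alpha\in(0,1]$, the graph satisfies $\min_iw_i\geq\alpha\tau$ and $\gamma\leq\sqrt{\tau}$.
\end{assum}

From here on, $C,C_0,c_0,c_1,\ldots$ are positive constants that depend only on the design and on $\alpha$, unless stated otherwise. The symbol $o(1)$ refers to $\tau\to\infty$ and is uniform over the graphs in Assumption~\ref{as:graph}. Define the scalar signals
\[
\xi=\pi^\top\F(\eps),\qquad \eta=(\partial+1)^{-k}\xi,\qquad \zeta=\Bc\xi,\qquad
\xi^-=\min_i\frac{X_i}{w_i},\qquad \xi^+=\max_i\frac{X_i}{w_i}.
\]
The signals $\xi$, $\eta$ and $\xi^\pm$ take values in $(-1,1)$, and $\eta^{(M)}=\dot\xi-\zeta$. The next lemma says that $\eta$ behaves like a single integrator chain under a restoring force of size $\Upsilon(\xi)/\tau$. It requires no stability of the other modes of the network.

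\begin{lem}\label{lem:slow}
Under Assumption~\ref{as:graph}, $|\xi^\pm-\xi|\leq C\gamma/\tau$ and $|\Bc X-w\zeta|\leq C\gamma$. If the index $i$ attains $\xi^-$ at time $t$, then
\begin{equation}\label{eq:lag}
\frac{\dot X_i}{w_i}\geq\zeta-\frac{\Upsilon(\xi^-)}{w_i}-\frac{C(\gamma+|z|)}{\tau}.
\end{equation}
This holds for every $t$ if $n\geq1$, and for almost every $t$ if $n=0$. There are measurable functions $w^\pm(t)\in[\alpha\tau,\tau]$ such that, for all $t_1<t_2$,
\begin{equation}\label{eq:force}
-\int_{t_1}^{t_2}\frac{\Upsilon(\xi^-)}{w^-}\,dt-\Delta
\;\leq\;\eta^{(k)}(t_2)-\eta^{(k)}(t_1)\;\leq\;
-\int_{t_1}^{t_2}\frac{\Upsilon(\xi^+)}{w^+}\,dt+\Delta ,
\end{equation}
where $\Delta=C\tau^{-1}\big(\gamma+\int_{t_1}^{t_2}(\gamma+|z|)\,dt\big)$.
\end{lem}

\begin{proof}
Write $\F(\eps)=\xi\one+Lh$ with $|h|\leq\gamma$. Then $X=w\xi+h-H^{-1}Bh$. The matrix $H^{-1}B$ is nonnegative and has unit row sums, so $|X-w\xi|\leq2\gamma$. This gives the first two claims.

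If $i$ attains $\xi^-$, then \eqref{eq:MP} applied to $\xi^-w-X$ gives $\F(\eps_i)\leq\xi^-$. Substitution in \eqref{eq:nf} yields \eqref{eq:lag}. The function $\xi^-$ is locally Lipschitz, and almost everywhere its derivative equals $\dot X_i/w_i$ for a minimizing index $i$. Integrate \eqref{eq:lag}, replace $\xi^-$ by $\xi$ at the two endpoints, and use $\eta^{(M)}=\dot\xi-\zeta$. This is the left inequality of \eqref{eq:force}. The right one follows in the same way from a maximizing index.
\end{proof}

The disturbance is used only to start the motion.

\begin{lem}\label{lem:start}
Let $0<W_1\leq\tau$ with $\tau\geq1$, and put $t_0=(\tau/\max\{1,W_1\})^{1/M}$. There is a disturbance with $\|\omega\|\leq W_1$ that vanishes after $t_0$ and produces
\[
\eta(t_0)=0,\qquad \dot\eta(t_0)=a_0:=\frac{c_0\min\{1,W_1\}}{t_0},\qquad \eta^{(j)}(t_0)=0\quad(2\leq j\leq k).
\]
It satisfies $\int_{t_0}^\infty|z|\,dt\leq nW_1$.
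\end{lem}

\begin{proof}
Fix a smooth function $\chi$ on $[0,1]$ that vanishes near $0$ and equals $\sigma-1$ near $\sigma=1$. On $[0,t_0]$ prescribe
\[
\eta(t)=c_0\min\{1,W_1\}\,\chi(t/t_0),\qquad y=w\,(\partial+1)^n\eta .
\]
Then $\F(\eps_i)=(\partial+1)^k\eta=\xi$ for every $i$. Since $t_0\geq1$, we have $|\xi|\leq1/2$ for small $c_0$. This trajectory is generated by
\[
\omega_i=w_i(\partial+1)^n\eta^{(M)}+(\partial+1)^n\Upsilon(\xi).
\]
Both terms are at most $Cc_0W_1$ in absolute value, so a small $c_0$ gives $\|\omega\|\leq W_1$. The last claim holds because $(\partial+1)^{-n}$ is convolution with a probability measure of mean $n$.
\end{proof}

\begin{defn}
A time $t_c\geq t_0$ is an \emph{upward crossing} of slope $a>0$ if $\eta(t_c)=0$, $\dot\eta(t_c)=a$ and $\eta^{(j)}(t_c)\geq0$ for $2\leq j\leq k$. Let $P(t)$ be the Taylor polynomial of degree $k$ of $\eta(t_c+t)$, considered for $t\geq0$. The \emph{time scale} and \emph{amplitude} of the crossing are
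\[
S=\min\{\tau^{1/M},\,P^{-1}(1/4)\},\qquad A=P(S)\leq1/4 .
\]
Downward crossings are defined by replacing $\eta$ with $-\eta$.
\end{defn}

\begin{lem}\label{lem:swing}
Let $M\geq3$ and let Assumption~\ref{as:graph} hold. There are constants $C_0,c_*>0$, and for each $W_0\in(0,1]$ there are $S_0$ and $\tau_0$, with the following property. Let $\tau\geq\tau_0$ and apply the disturbance of Lemma~\ref{lem:start} with $W_1=\max\{W_0,C_0\gamma\}$. Then every crossing with slope $a\geq a_0$ and time scale $S\geq S_0$ is followed by a crossing of slope at least $(1+c_*)a$ at which $|\xi|\leq1/4$.
\end{lem}

\begin{proof}
By symmetry, take the crossing to be upward. Since $aS\leq A\leq1/4$, we have $S\leq\min\{\tau^{1/M},1/a_0\}$ and $\tau A/S^M\geq\tau a_0/S^k$. Use the first bound on $S$ if $W_1\leq1$ and the second if $W_1>1$. Also, either $A=1/4$ or $A\geq a_0\tau^{1/M}$. It follows that
\begin{equation}\label{eq:scales}
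\tau A/S^M\geq W_1/C,\qquad A\geq W_0/C .
\end{equation}
Rescale by setting
\[
\phi(\sigma)=\frac{\eta(t_c+S\sigma)}{A},\qquad p(\sigma)=\frac{P(S\sigma)}{A}=\sum_{j=1}^kp_j\sigma^j,\qquad \mu=\frac{S^M}{\tau}\leq1 .
\]
Here $p_j\geq0$, $\sum_jp_j=1$ and $p_1=aS/A$.

Constants are chosen in the following order: a small $\theta$, a large $\Lambda$, a small $\delta$, then $C_0$, and finally $S_0$ and $\tau_0$. Only the last two depend on $W_0$. Constants implied by $O(\cdot)$ in this proof may depend on $\theta$ and $\Lambda$.

For intervals within $0\leq\sigma\leq\Lambda$, Lemma~\ref{lem:start} and \eqref{eq:scales} bound the rescaled error in \eqref{eq:force} by
\begin{equation}\label{eq:err}
S^k\Delta/A\leq C(1+\Lambda)/C_0+C/S\leq\delta .
\end{equation}
The rescaled integrands in \eqref{eq:force} are $\mu(\tau/w^\pm)\Upsilon(\xi^\pm)/A$.

Put $J=\sum_{j=1}^k\binom{k}{j}|\eta^{(j)}|$, so that $|\xi-\eta|\leq J$. At $t_c$ we have $J\leq CA/S<\delta A$. Let $\bar\sigma$ be the largest number in $(0,\Lambda]$ such that $J\leq\delta A$ on $[0,\bar\sigma]$ and $\phi>0$ on $[\theta,\bar\sigma)$. Everything below takes place on $[0,\bar\sigma]$. There, Lemma~\ref{lem:slow} and \eqref{eq:scales} give, for large $\tau$,
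\begin{equation}\label{eq:close}
|\xi^\pm-A\phi|\leq2\delta A .
\end{equation}

\emph{Step 1: the start of the swing.}
While $|\phi|\leq3/2$, we have $|\xi^\pm|\leq1/2$ and $|\Upsilon(\xi^\pm)|\leq CA$. Then \eqref{eq:force}, \eqref{eq:err} and integration give
\begin{equation}\label{eq:early}
|\phi^{(j)}(\sigma)-p^{(j)}(\sigma)|\leq C\sigma^{M-j}+\delta,\qquad 0\leq j\leq k,\quad\sigma\leq1 .
\end{equation}
Fix $\theta\leq1/2$ with $C\theta\leq1/2$. Since $0\leq p\leq1$ on $[0,1]$, the condition $|\phi|\leq3/2$ persists up to $\theta$. On $[0,1]$ we also have $p\geq\sigma^k$ and $p'\geq\sigma^{k-1}$. Hence $\phi\geq-\delta$ up to $\theta$. If $\bar\sigma\geq\theta$, then $\phi(\theta)$ and $\phi'(\theta)$ are both at least $c_1=\theta^k/4$.

\emph{Step 2: sign structure.}
We now have $\phi\geq-\delta$ on all of $[0,\bar\sigma]$. Since $\Upsilon(x)\geq\Upsilon'(0)x$ for $x\geq0$, \eqref{eq:close} gives $(\tau/w^+)\Upsilon(\xi^+)/A\geq c_2\phi-C\delta$. Thus, for $\sigma_1<\sigma_2$,
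\begin{equation}\label{eq:mono}
\phi^{(k)}(\sigma_2)-\phi^{(k)}(\sigma_1)\leq-c_2\mu\int_{\sigma_1}^{\sigma_2}\phi\,d\sigma+O(\delta).
\end{equation}
So $\phi^{(k)}$ exceeds its running minimum by at most $O(\delta)$. Define
\[
\nu(\sigma)=\phi^{(k)}(0)-\min_{[0,\sigma]}\phi^{(k)},\qquad
Q(\sigma)=\int_0^\sigma\frac{(\sigma-r)^k}{k!}\,d\nu(r),\qquad \psi=p-Q .
\]
The function $\nu$ is nondecreasing, and $\psi^{(k)}$ is the running minimum. Hence $\phi=\psi+O(\delta)$ in $C^k$.

The coefficients of $p$ are nonnegative, so $\sigma p^{(j+1)}\leq(k-j)p^{(j)}$. The function $Q$ satisfies the reverse inequality. Therefore
\begin{equation}\label{eq:kig}
\sigma\psi^{(j+1)}\leq(k-j)\psi^{(j)},\qquad 0\leq j<k .
\end{equation}
For $j=0$ we keep two of the discarded terms:
\begin{equation}\label{eq:kig0}
\sigma\psi'-k\psi\leq-(k-1)p_1\sigma-R(\sigma),\qquad
R(\sigma)=\int_0^\sigma\frac{r(\sigma-r)^{k-1}}{(k-1)!}\,d\nu(r).
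\end{equation}

\emph{Step 3: the constraint on $J$ is never active.}
From $\phi^{(j)}\leq p^{(j)}+O(\delta)$ we get the one-sided bounds $\eta^{(j)}\leq O(1/S)$ for $1\leq j\leq k$. Since $\eta<1$ and $\xi=(\partial+1)^k\eta$,
\[
\xi^-\leq1+\eta^{(k)}+O(1/S)+o(1).
\]
Fix a small $\delta'>0$. For large $S_0$ and $\tau_0$, we have $\xi^-\leq1-\delta'$ whenever $\eta^{(k)}\leq-2\delta'$. On an interval where this holds, \eqref{eq:force} shows that $\eta^{(k)}$ falls by at most $\Lambda S\,\Upsilon(1-\delta')/(\alpha\tau)+\Delta$. This is $o(1)$, because $S\leq\tau^{1/3}$ and $\gamma\leq\tau^{1/2}$. As $\eta^{(k)}(t_c)\geq0$, we conclude that $|\eta^{(k)}|\leq3\delta'$ throughout.

Let $\ell=(\delta')^{-1/k}$ and take $S_0\geq\ell$. For $t\geq t_c+\ell$, inequality \eqref{eq:LK} gives $|\eta^{(j)}|\leq C\ell^{-j}$. For earlier $t$, the same bound follows by integration from $|\eta^{(j)}(t_c)|\leq CS^{-j}$. Thus $J\leq C/\ell$. By \eqref{eq:scales}, this is below $\delta A/2$ if $\delta'$ is small in terms of $\delta$ and $W_0$. Consequently $\bar\sigma>\theta$, and either $\bar\sigma=\Lambda$ or $\phi(\bar\sigma)=0$.

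\emph{Step 4: the swing returns to zero.}
The inequality $\phi'\geq c_1/2$ cannot hold from $\theta$ up to a certain time $\Lambda_1$ that is independent of $\Lambda$ and $\delta$. If $S<\tau^{1/M}$, this is because $A=1/4$ and so $\phi<4$. If $S=\tau^{1/M}$, then $\mu=1$, and $\phi\geq c_1$ while the inequality holds. In that case \eqref{eq:mono} gives $\phi^{(k)}\leq k!+1-c_1c_2(\sigma-\theta)$, which makes $\phi'$ negative within a bounded time.

It follows that $\psi''\leq-c_3$ at some point of $[\theta,\Lambda_1]$. This inequality then persists. For $k=2$ the function $\psi''$ is nonincreasing, and for $k>2$ inequality \eqref{eq:kig} gives $\psi'''<0$ wherever $\psi''<0$. At that point $\psi\leq p(\Lambda_1)$ and $\psi'\leq p'(\Lambda_1)$, so $\psi$ would fall below $-1$ by a bounded time. Choose $\Lambda$ larger than that time. Then $\bar\sigma<\Lambda$ and $\phi(\bar\sigma)=0$.

\emph{Step 5: the slope grows.}
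We have $Q(\bar\sigma)=p(\bar\sigma)+O(\delta)\geq\theta^k/2$. By \eqref{eq:early}, the part of this integral over $r\leq\theta'$ is at most $\Lambda^k(C\theta'+\delta)$. Fix $\theta'\leq\theta$ with $C\Lambda^k\theta'\leq\theta^k/8$, so that this part is at most $\theta^k/4$ for small $\delta$. For $r\geq\theta'$, the integrand of $R$ is at least $\theta'/\Lambda$ times that of $Q$. Hence
\[
R(\bar\sigma)\geq c_4:=\theta'\theta^k/(4\Lambda).
\]
Now use \eqref{eq:kig0} with $k\geq2$ and $\psi(\bar\sigma)=O(\delta)$. For small $\delta$, both $\psi'(\bar\sigma)$ and $\phi'(\bar\sigma)$ are at most $-p_1-c_*$, where $c_*=c_4/(2\Lambda)$. By \eqref{eq:kig}, $\psi^{(j)}(\bar\sigma)\leq-c_*\Lambda^{1-j}$, so $\phi^{(j)}(\bar\sigma)<0$ for $2\leq j\leq k$.

Thus $t_c+S\bar\sigma$ is a downward crossing. Its slope is at least $(p_1+c_*)A/S\geq(1+c_*)a$, and $|\xi|\leq J\leq1/4$ there.
\end{proof}

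\begin{thm}\label{thm:main}
Fix a design with $M\geq3$ and fix $\alpha$. There is a constant $C_0$, and for each $W_0\in(0,1]$ there are $\kappa,\tau_0>0$, such that the following holds. If the graph satisfies Assumption~\ref{as:graph}, $\tau\geq\tau_0$ and $W\geq\max\{W_0,C_0\gamma\}$, then some disturbance of finite duration with $\|\omega\|\leq W$ produces
\begin{equation}\label{eq:main}
\|\eps\|\geq\kappa\tau,\qquad \|u\|\geq\frac{\kappa\tau}{d(\kappa\tau)^{\,n}} .
\end{equation}
In particular, let the transformation be logarithmic, let $n\geq1$ and let $W$ be fixed. Along any sequence of such graphs with $\tau\to\infty$ and $\ln(1+|H|)=O(\tau)$,
\[
\ln U(W)=\Theta(\tau).
\]
\end{thm}

\begin{proof}
Use the disturbance of Lemma~\ref{lem:swing}. The time $t_0$ is a crossing of slope $a_0$, with $\xi(t_0)=ka_0=o(1)$. While the time scale is at least $S_0$, Lemma~\ref{lem:swing} provides further crossings with geometrically increasing slopes. Since $S\leq1/(4a)$, we reach a crossing $t_c$ with $S<S_0$ and $|\xi(t_c)|\leq1/4$. By symmetry, take it to be upward.

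For $\tau>S_0^M$ we have $P(S)=1/4$, so $P(8S_0)\geq2$ by convexity. The polynomial $\Xi=(\partial+1)^kP$ has nonnegative coefficients, and $\Xi(0)\leq1/4$.

Let $\kappa>0$ be small in terms of $S_0$. On $[t_c,t_c+8S_0]$, as long as $\Upsilon(\xi^-)\leq\kappa\tau$ and $\xi^+\geq-1/2$, inequality \eqref{eq:force} gives $\eta(t_c+t)=P(t)+O(\kappa)+o(1)$ in $C^k$. The implied constants depend on $S_0$. To the same accuracy, $\xi=\Xi$ and $\zeta=\dot\Xi$. Since $\Xi\geq0$, the condition on $\xi^+$ cannot fail first. Since $\eta<1$ and $P(8S_0)\geq2$, the other condition must fail. So there is a first time $t_*\leq t_c+8S_0$ after $t_c$ at which
\[
\xi^-(t_*)=\F(\kappa\tau)=1-o(1).
\]
As $X\leq w\max_i\F(\eps_i)$, some $\eps_i(t_*)$ is at least $\kappa\tau$. This proves the first bound in \eqref{eq:main}, and also the second when $n=0$.

Let $n\geq1$. We have $\Xi(t_*-t_c)\geq3/4$, so convexity gives $\dot\Xi(t_*-t_c)\geq1/(16S_0)$. Let $i$ attain $\xi^-(t_*)$ and put $f=1-X_i/w_i$. By \eqref{eq:lag},
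\[
f(t_*)=d(\kappa\tau),\qquad \dot f(t_*)\leq-v,\qquad v=1/(32S_0).
\]
The function $f$ is positive for all time. Taylor's formula with step $2f(t_*)/v$ therefore gives
\begin{equation}\label{eq:brake}
\|\ddot f\|\geq\frac{v^2}{2f(t_*)} .
\end{equation}
By \eqref{eq:nf} and \eqref{eq:Ebound}, applied with the disturbance bound $W_1\leq\tau$, we have $\|\dot f\|\leq C$. The multiplicative form of \eqref{eq:LK}, applied to $\dot f$, now gives
\[
\|X_i^{(n+1)}\|\geq C^{-1}v^{2n}\,\tau\,d(\kappa\tau)^{-n}.
\]
On the other hand, $X_i^{(n+1)}$ is a linear combination of derivatives of $y_i$ of order at most $M$, and $\|y_i\|\leq\|X_i\|\leq\tau$. So \eqref{eq:LK} and \eqref{eq:plant} give $\|X_i^{(n+1)}\|\leq C(\tau+\|u_i\|)$. Since $d(\kappa\tau)\to0$, the second bound in \eqref{eq:main} follows after decreasing $\kappa$ and increasing $\tau_0$.

For the logarithmic transformation, $d(x)\leq2\exp(-2\beta x)$. The last claim follows from \eqref{eq:main} and Theorem~\ref{thm:upper}.
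\end{proof}

For $M=2$ the swings do not amplify themselves, and the exponent is smaller.

\begin{thm}\label{thm:two}
Fix $\alpha$ and a design with $M=2$, $n=1$ and the logarithmic transformation. There are constants $C_0,C,\kappa,\tau_0>0$ such that, if Assumption~\ref{as:graph} holds, $\tau\geq\tau_0$ and $C_0(1+\gamma)\leq W\leq\sqrt\tau$, then
\[
\kappa\sqrt{\tau W}\leq\ln U(W)\leq C\big(\sqrt{\tau W}+\ln(1+|H|)\big).
\]
\end{thm}

\begin{proof}
Here $X=y$ and $\zeta=\dot\eta$. The barrier $\Upsilon$ is integrable on $(-1,1)$. Take $C_0\geq1$ and put $a=\sqrt{W/\tau}$, so that $W/\tau=o(a)$.

For the lower bound, apply Lemma~\ref{lem:start} with $W_1=W$, which gives $a_0=c_0a$. Consider the period after $t_0$ during which $\zeta\geq a_0/2$ and $\Upsilon(\xi^-)\leq\alpha a_0\tau/8$. By \eqref{eq:lag}, $\xi^-$ increases at rate at least $a_0/4$. The period therefore lasts at most $8/a_0$, and the integral of $|\Upsilon(\xi^-)|$ over it is at most $C/a_0$. By \eqref{eq:force}, $\zeta$ falls by at most
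\[
C\tau^{-1}\big((1+\gamma)/a_0+W\big)\leq(C/C_0+o(1))\,a_0<a_0/2
\]
for large $C_0$ and $\tau$. So the period ends with $\Upsilon(\xi^-)=\alpha a_0\tau/8$. Inequality \eqref{eq:brake} with $v=a_0/4$ gives $\|\ddot y\|\geq C^{-1}W\exp(\alpha\beta a_0\tau/4)$. The lower bound follows from \eqref{eq:plant}.

For the upper bound, let $\|\omega\|\leq W$ be arbitrary. Then $\Delta\leq C_1W(1+t_2-t_1)/\tau$ in \eqref{eq:force}. Consider an interval that starts with $\zeta=a$ and on which $\zeta\geq a$. By \eqref{eq:lag}, $\xi^-$ increases at rate at least $a/2$ whenever $\Upsilon(\xi^-)\leq C_1W$. So after a time of at most $4/a$, the inequality $\Upsilon(\xi^-)\geq C_1W$ holds for the rest of the interval.

During the first part of the interval, $-\Upsilon(\xi^+)\leq|\Upsilon(\xi^-)|$, and the latter has integral at most $C/a$. So $\zeta$ gains at most $CW/(\tau a)=Ca$. During the second part, $\Upsilon(\xi^+)/w^+\geq C_1W/\tau$, so $\zeta$ gains at most $C_1W/\tau$. By symmetry, $\|\zeta\|\leq Ca$.

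By Lemma~\ref{lem:slow}, the signal $g=z+\Bc X=\dot y+\eps$ satisfies $\|g\|\leq V:=C\sqrt{\tau W}$. Moreover,
\[
\dot g=\omega-\eps,\qquad \F'(\eps_i)\dot\eps_i=-\big(H(\eps-g)\big)_i .
\]
Suppose that there is a first time at which $\eps_i-g_i=2V+Vw_i/\tau$ for some $i$. Then $\eps_i\geq V$, and \eqref{eq:MP} gives
\[
\dot\eps_i\leq-\frac{V\cosh^2(\beta\eps_i)}{\beta\tau}<-(W+\eps_i)
\]
for large $\tau$. Thus $\eps_i-g_i$ is strictly decreasing there, a contradiction. By symmetry $\|\eps\|\leq4V$, and \eqref{eq:Ubound} completes the proof.
\end{proof}

\begin{rem}
\textbf{(Role of the design parameters)} Theorem~\ref{thm:main} holds for every fixed $c$, $\lambda$ and $\rho$. If instead $c=\tau$, then $\beta=\rho\lambda/\tau$, and for fixed $W$ the bound \eqref{eq:Ubound} is polynomial in $\tau$ and $|H|$. A graph-dependent gain, such as \cite{hashim} asks for, is thus unnecessary for boundedness under \eqref{eq:law}, but the logarithmic metric error feedback needs one to avoid an input exponential in $\tau$. A steeper barrier reduces the factor $d(\kappa\tau)^{-n}$, and the choice $n=0$ removes it. Neither removes the factor $\tau$.
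\end{rem}

\begin{rem}
The task itself needs only an input of order $W$. Consider the discontinuous law $u_i=-2W\operatorname{sgn}((\partial+1)^ke_i)$, of the variable structure type used in \cite{cao}, and put $X=(\partial+1)^ky$. If $i$ attains $\xi^+>0$, then $(HX)_i>0$, so $\dot X_i\leq-W+(\Bc X)_i$. This is negative while $X$ has remained small. Together with the symmetric statement, this shows that every Filippov solution from the zero state stays in consensus, on every graph. The growth in \eqref{eq:main} is produced by the feedback \eqref{eq:law}.
\end{rem}

\section{Network Examples}\label{sec:ex}

The bounds are now evaluated on two families of strongly connected graphs with unit weights. Both satisfy Assumption~\ref{as:graph} with $\alpha=1/2$ for large $N$. The design and $W$ are fixed as $N$ grows.

\textbf{Example 1 (Complete graph):} Let all followers listen to each other, and let only follower $1$ listen to the leader. Then $w_1=N$ and $w_i=N+1$ for $i\neq1$, so $\tau=N+1$. The vector $h=f/N$ solves $Lh=f-(\pi^\top f)\one$, so $\gamma\leq1/N$. Any $W>0$ therefore exceeds $C_0\gamma$ for large $N$. For the logarithmic metric error feedback ($n=k$),
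\[
U(W)=\begin{cases}
\exp\big(\Theta(N)\big), & M\geq3\text{ and any }W>0,\\
\exp\big(\Theta(\sqrt N)\big), & M=2\text{ and sufficiently large }W.
\end{cases}
\]

\textbf{Example 2 (Bounded in-degree):} This graph is a variant of the winning streak chain \cite{lp}. Take $K$ hubs and $m$ chain nodes, so that $N=m+K$. Chain node $i$ listens to all hubs and to node $i-1$, where node $0$ is the leader. Each hub listens to the other hubs and to chain node $m$. All in-degrees are at most $K+1$.

Substitution in $Hw=\one$ shows that $w$ equals $\tau$ at the hubs, with
\[
\tau=\sum_{j=0}^m(K+1)^j,\qquad w_i=\tau-\sum_{j=0}^{m-i}(K+1)^j\geq\tau/2\quad(1\leq i\leq m).
\]
To bound $\gamma$, normalize $h$ to have mean zero over the hubs. Then $Lh=Kh+L'h$, where $L'$ is the Laplacian of the edges along which a follower listens to a chain node. Evaluating at an entry of largest modulus gives $K|h|\leq|Lh|\leq2|f|$. Hence $\gamma\leq2/K$.

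Given any design with $M\geq3$ and any $W>0$, fix $K\geq2C_0/W$. Theorems~\ref{thm:upper} and~\ref{thm:main} give
\[
U(W)=\begin{cases}
\exp\big(\Theta((K+1)^N)\big), & n\geq1\text{ and the logarithmic transformation},\\
\Theta\big((K+1)^N\big), & n=0\text{ and any barrier of Section~\ref{sec:ppf}}.
\end{cases}
\]
In all remaining cases $U(W)/(K+1)^N\to\infty$.

\section{Conclusion}\label{sec:con}

The peak input of fixed-gain prescribed performance feedback has been bounded from both sides for disturbed integrator chains that start in consensus. For these agents, the compensation terms and the gain condition of \cite{hashim} can be dropped without losing boundedness. The price for the logarithmic metric error feedback is an input of size $\exp(\Theta(\tau))$, which is attained from order three on by weakly pinned, well mixed networks. It is doubly exponential in the number of agents on suitable digraphs of bounded in-degree. For $M\geq3$, no fixed design in the family \eqref{eq:law} has a peak input that is subexponential in the number of agents on all strongly connected digraphs with unit weights. The corresponding growth rate for the full adaptive controller remains open.

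\end{document}
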